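# Per-Example SAM as the Optimal Tractable Relaxation of Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware minimization (SAM) arises from the Bayes objective through its optimal convex relaxation. Relaxing each training example separately is cheaper but looser. We prove that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time relaxation improves on the per-example one in the worst case. This holds for every class of convex losses of at most quadratic growth that is closed under weighting and affine substitution. For logistic regression with $P$ parameters, ample data and fitted logits bounded by $B$, the exact threshold is $\frac P2\log\frac{\sinh B}{B}$ nats. On our hard instances, Bayesian inference itself is easy.

## 1 Introduction

Möllenhoff & Khan (2023) derive SAM (Foret et al., 2021) by replacing the expected negative loss in variational Bayes with its Fenchel biconjugate. No convex lower bound is tighter, and they observe a small gap on a two-dimensional logistic regression. At scale, they add up the biconjugates of small batches, which they note is looser. The extreme case has one example per batch. It is natural to hope that a better algorithm could recover part of the difference.

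We show that, in the worst case, no constant fraction of it can be recovered. Any single problem on which the per-example relaxation loses more than $\gamma$ nats per parameter yields a proof that losing less than $\gamma$ is NP-hard (Theorem 2). For logistic regression we compute the threshold (Theorem 3). There, it is NP-hard to tell whether the optimal relaxation is essentially exact or essentially no better than the bound of Jaakkola & Jordan (2000). The results cover isotropic, diagonal and full covariances together.

The Jaakkola–Jordan bound is known to be the best *separable* quadratic bound (de Leeuw & Lange, 2009; Anceschi et al., 2024). We compare it with all efficiently computable quadratic bounds. Evaluating a biconjugate at one point is a moment problem, and such problems can be NP-hard (Bertsimas et al., 2010). Our question is about the optimum over all means and covariances.

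The closest hardness result is that of Briët et al. (2017), building on Guruswami et al. (2016): the $2\to1$ norm is NP-hard to approximate within any factor below $\sqrt{\pi/2}$. We borrow their use of the central limit theorem. Their reduction certifies one direction in which the loss is large, and this does not control the volume of a posterior whose covariance is learned. Our main technical step is to certify all directions at once. Turning gaps into hardness follows the pattern of Raghavendra (2008), who starts from Unique Games, whose hardness was recently announced (OpenAI, 2026). We start only from the theorem of Håstad (2001).

## 2 Per-Example SAM as the Optimal Tractable Relaxation

Let $\ell=\sum_i\ell_i$ be a loss on $\mathbb R^P$, with prior $p=\mathcal N(0,I)$ and evidence $\mathcal Z=\int e^{-\ell}p$. Throughout, each $\ell_i$ is *regular*: convex, nonnegative and majorized by a quadratic.

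For $q=\mathcal N(\omega,V)$ with expectation parameter $\mu$, put $f(\mu)=\mathbb E_q[-\ell]$. The biconjugate has two useful forms (App. A):

$$
U_\ell(\omega,V):=-f^{**}(\mu)=\inf_{Q\ge\ell}\mathbb E_q[Q]=\sup\{\mathbb E\,\ell(\theta):\mathbb E\theta=\omega,\ \operatorname{Cov}\theta=V\}.\tag{1}
$$

Here $Q$ ranges over quadratics, and finitely supported laws suffice in the supremum. The value of the optimal relaxation is

$$
\mathcal L_{\rm opt}=\sup_{\omega,V}\big[-U_\ell(\omega,V)-\mathrm{KL}(q\|p)\big]=\sup_{Q\ge\ell}\ \log\int e^{-Q}p .\tag{2}
$$

Any convex lower bound on $f$ gives a value at most $\mathcal L_{\rm opt}$. We will use two restrictions of (2).

- $\mathcal L_{\rm iso}$ allows only $Q$ whose Hessian is a multiple of $I$. This is SAM in proximal form, with a learned variance. The diagonal relaxation behind the bSAM algorithm of Möllenhoff & Khan lies between $\mathcal L_{\rm iso}$ and $\mathcal L_{\rm opt}$.
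- $\mathcal L_{\rm ex}$, the *per-example relaxation*, allows only $Q=\sum_iQ_i$ with $Q_i\ge\ell_i$. Equivalently, it replaces $U_\ell$ by $\sum_iU_{\ell_i}$. Each example gets its own adversary and its own metric.

When each $\ell_i$ depends on one logit, computing $\mathcal L_{\rm ex}$ is a concave maximization over $(\omega,V^{1/2})$ with one-dimensional inner problems. Writing $\mathcal L_{\rm Bayes}$ for the unrelaxed Gaussian optimum, we have

$$
\max\{\mathcal L_{\rm ex},\mathcal L_{\rm iso}\}\le\mathcal L_{\rm opt}\le\mathcal L_{\rm Bayes}\le\log\mathcal Z .
$$

### 2.1 From one bad direction to all directions via pairwise independence

To bound $\mathcal L_{\rm opt}$ from above, we need a damaging perturbation for *every* mean and covariance. The following reduction provides one.

**Theorem 1.** *For every $\delta\in(0,1)$ there are an integer $D$ and a polynomial-time reduction from 3SAT to lists of rational $D\times d$ matrices $M_v$ of operator norm at most one. The dimension $d$ is at least the length of the formula, and for uniform $v$ the following hold.*

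1. *For all $\theta$, $\ \mathbb E\|M_v\theta\|^2=(1\pm\delta)\|\theta\|^2/d$.*
2. *If the formula is satisfiable, there is a random $s\in\{\pm1\}^d$, independent of $v$, with mean $0$ and covariance $I$, such that for all $\omega$ and all $A\succ0$,*
$$\mathbb E\max_a\,[M_v(\omega+As)]_a\ge(1-\delta)(\det A)^{1/d}.$$
3. *If it is unsatisfiable, then $\mathbb E\|M_v\theta\|_\infty^2\le\delta\|\theta\|^2/d$ for all $\theta$.*

The proof is in App. B. It turns one good assignment into a family of good assignments whose coordinates are pairwise independent.

### 2.2 Every gap of the per-example relaxation is a hardness result

**Theorem 2.** *Fix regular losses $\ell_1,\dots,\ell_n$ on $\mathbb R^{P_0}$ whose sum satisfies $\mathcal L_{\rm opt}-\mathcal L_{\rm ex}>\gamma P_0$, where $\gamma>0$. There is a constant $c$ such that, given a loss*

$$\textstyle\sum_jw_j\,\ell_{i_j}(\omega_0+X_j\theta),\qquad\theta\in\mathbb R^P,$$

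*with rational $w_j>0$, $\omega_0$ and $X_j$, it is NP-hard to distinguish*

$$\mathcal L_{\rm opt}\le cP\qquad\text{from}\qquad\mathcal L_{\rm iso}\ge(c+\gamma)P .$$

The proof is in App. C. Consider any class of regular losses closed under positive weights and affine substitution, such as weighted logistic, softmax, hinge or Huber losses with offsets. Let $\Gamma\in[0,\infty]$ be the supremum of $(\mathcal L_{\rm opt}-\mathcal L_{\rm ex})/P$ over the class.

A lower bound on $\mathcal L_{\rm opt}$ that is always within $\gamma'P$ of it, for some $\gamma'<\Gamma$, would separate the two cases of Theorem 2. Unless $\mathsf P=\mathsf{NP}$, therefore, **no polynomial-time relaxation has a smaller worst-case gap than the per-example relaxation.** This remains true if the algorithm may use full covariances and only has to compete with $\mathcal L_{\rm iso}$.

## 3 Exact Thresholds

### 3.1 Logistic regression

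We now take ordinary logistic regression, without weights or offsets. Let $\hat\theta$ be the MAP estimate and $H=\nabla^2\ell(\hat\theta)$. The Laplace approximation of $\log\mathcal Z$ is

$$\mathcal L_{\rm Lap}=-\ell(\hat\theta)-\tfrac12\|\hat\theta\|^2-\tfrac12\log\det(I+H).$$

Call a problem *$(B,\varepsilon)$-benign* if all logits at $\hat\theta$ lie in $[-B,B]$ and $|\log\mathcal Z-\mathcal L_{\rm Lap}|\le\varepsilon P$. Put $\kappa=\sinh(B)/B$.

The Jaakkola–Jordan majorant tangent at logit $z$ has curvature $\tanh(z/2)/(2z)$. This is $\sinh(z)/z$ times the true curvature. Summing these majorants at $\hat\theta$ and integrating gives, on benign problems,

$$
\mathcal L_{\rm Lap}-\tfrac P2\log\kappa\ \le\ \mathcal L_{\rm ex}\ \le\ \mathcal L_{\rm opt}\ \le\ \mathcal L_{\rm Lap}+\varepsilon P.\tag{3}
$$

The next theorem says that both ends occur and cannot be told apart. It also covers SAM in its original form, through the sharpness

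$$S_\rho=\min_\theta\max_{\|\epsilon\|\le\rho}\ell(\theta+\epsilon)-\min_\theta\ell(\theta).$$

**Theorem 3.** *Let $B>0$ with $e^B$ rational, and let $\varepsilon>0$. There is a polynomial-time reduction from 3SAT to $(B,\varepsilon)$-benign logistic regressions with $\mathcal L_{\rm Bayes}\ge\log\mathcal Z-\varepsilon P$, together with a radius $\rho$, such that:*

- *if the formula is satisfiable,*
$$\mathcal L_{\rm opt}\le\mathcal L_{\rm Lap}-\tfrac P2\log\kappa+\varepsilon P,\qquad S_\rho\ge(\kappa-\varepsilon)\tfrac{\rho^2}2\lambda_{\max}(H);$$
- *if it is unsatisfiable,*
$$\mathcal L_{\rm iso}\ge\mathcal L_{\rm Lap}-\varepsilon P,\qquad S_\rho\le(1+\varepsilon)\tfrac{\rho^2}2\lambda_{\max}(H).$$

The proof is in App. D. In these instances the labels are independent of the features and have odds $e^B:1$. At odds $99:1$, we have $\kappa\approx10.8$, and the threshold is about $1.19$ nats per parameter.

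Since $\kappa$ is unbounded, it is NP-hard to approximate the isotropic, diagonal or full relaxation within $CP$ nats, for every constant $C$. It is likewise NP-hard to approximate $S_\rho$ within any constant factor. The satisfiable instances also give an unconditional statement: there, every convex relaxation loses $(\frac12\log\kappa-O(\varepsilon))P$ nats against Gaussian variational Bayes.

### 3.2 Ellipsoids around zonotopes

For the absolute-value loss, the search for a best quadratic majorant has a classical geometric counterpart.

**Corollary 4.** *Given a zonotope $\sum_i[-x_i,x_i]\subset\mathbb R^d$, it is NP-hard to approximate $\mathrm{vol}^{1/d}$ of its smallest enclosing ellipsoid within any constant factor below $\sqrt{\pi/2}$.*

The ellipsoid of Lewis (1978) attains this factor. Both statements are proved in App. E.

## 4 Discussion

The biconjugate is the tightest convex relaxation of Bayes, but its worst-case advantage over the per-example relaxation is computationally out of reach. It can even be harder than the problem it relaxes: in Theorem 3, a Laplace approximation already gives the evidence to within $\varepsilon P$.

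These results concern objective values in the worst case. They do not address generalization, or the one-step approximations used to train with SAM. They leave two ways to improve on the per-example bound. One is to use assumptions on the data. The other is to give up convexity in $\mu$, as Gaussian variational inference and the piecewise-quadratic bounds of Anceschi et al. (2024) do.

## References

- N. Anceschi, C. Castiglione, T. Rigon, G. Zanella, D. Durante. Optimal and computationally tractable lower bounds for logistic log-likelihoods. arXiv:2410.10309, 2024.
- D. Bertsimas, X. V. Doan, K. Natarajan, C.-P. Teo. Models for minimax stochastic linear optimization problems with risk aversion. *Math. Oper. Res.*, 2010.
- V. Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.
- J. Briët, O. Regev, R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017. arXiv:1412.4413.
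- S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM*, 2016.
- J. de Leeuw, K. Lange. Sharp quadratic majorization in one dimension. *Comput. Statist. Data Anal.*, 2009.
- P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.
- W. T. Gowers. A new proof of Szemerédi's theorem. *GAFA*, 2001.
- B. Green, T. Tao. The primes contain arbitrarily long arithmetic progressions. *Ann. Math.*, 2008.
- V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 2016.
- J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.
- K. Isii. On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Statist. Math.*, 1962.
- T. Jaakkola, M. Jordan. Bayesian parameter estimation via variational methods. *Statist. Comput.*, 2000.
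- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- T. Möllenhoff, M. E. Khan. SAM as an optimal relaxation of Bayes. *ICLR*, 2023. arXiv:2210.01620.
- OpenAI. The Unique Games Theorem. Preprint, 2026.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. *CCC*, 2012.

# Appendix

## A Derivation of Eq. (1)

Affine functions of $\mu$ are expectations of quadratics. Letting $V\to0$ shows that $-\mathbb E_qQ$ minorizes $f$ exactly when $Q\ge\ell$. This gives the first form, which is due to Möllenhoff & Khan.

The second form is classical moment duality (Isii, 1962). The supremum is clearly at most the infimum. Conversely, the supremum over finitely supported laws is finite and concave in $\mu$, so it has a supporting affine function $\mathbb E_qQ$ at the given $\mu$. Shrinking laws to a point shows that this $Q$ majorizes $\ell$.

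We will also use $\mathrm{kl}(r)=\frac12(r^2-1-\log r^2)$. By the AM–GM inequality, in dimension $d$,

$$
\mathrm{KL}(\mathcal N(\omega,V)\|p)\ge d\,\mathrm{kl}(r),\qquad r=(\det V)^{1/(2d)}.\tag{4}
$$

## B Proof of Theorem 1

We embed a system of parity equations pseudorandomly in a vector space, using counting arguments of Gowers (2001) and Green & Tao (2008). We then take a direct sum of copies, as in Chan (2016). A blank variable acts as noise in this product and controls concentrated vectors, in the spirit of Raghavendra et al. (2012).

We choose large constants $R,k,m$, a small constant $\zeta$, and a large constant $C$, in that order. The formula is padded to be long relative to all of them.

### B.1 The parity equations

For any $\zeta>0$, Håstad (2001) reduces 3SAT in polynomial time to equations $\prod_c\phi(x_{e,c})=b_e$, each in three distinct $\pm1$-valued variables. If the formula is satisfiable, some $\phi$ violates at most a $\zeta$ fraction of them. Otherwise no $\phi$ satisfies more than a $\frac12+\zeta$ fraction. We index the three variables by $c\in\mathbb F_2^2\setminus\{0\}$.

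List each equation in all six orders. In the unsatisfiable case, the symmetric trilinear form in (5) below is at most $2\zeta$ in absolute value when its arguments coincide, by random rounding and oddness. By polarization it is at most $9\zeta$ in general. Repeat the list cyclically until its length is a large power of two, and rescale $\zeta$. The unsatisfiable case then gives

$$
\Big|\mathbb E_e\,b_e\prod_{c\ne0}\phi_c(x_{e,c})\Big|\le\zeta\qquad\text{whenever all }|\phi_c|\le1.\tag{5}
$$

Add a *blank* variable $x_{e,0}=*$ with $\phi(*)=1$. Put $b_{e,0}=1$, and $b_{e,c}=b_e$ for $c\ne0$. Equation $e$ holds exactly when $c\mapsto b_{e,c}\phi(x_{e,c})$ is a character of $\mathbb F_2^2$.

Let $n$ be the number of pairs $(e,c)$, and let $\pi$ be the law of $x_{e,c}$ for a uniform pair. Then $\pi_*=1/4$ and every $\pi_x\ge1/n$.

### B.2 Embedding the equations

Let $\mathbb F$ be the field with $n^C$ elements and put $G=\mathbb F^m$. Call a quantity *negligible* if it is $O(n^{-C'})$, where $C'\to\infty$ as $C\to\infty$.

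Identify the pairs $(e,c)$ with $\mathbb F_2^{\log_2n}$, and fix an $\mathbb F_2$-linear surjection $\Pi$ from $\mathbb F$ onto this space. Define

$$\mathrm{col}(z)=x_{\Pi(z_1\cdots z_m)},\qquad \nu_x(z)=\mathbf 1[\mathrm{col}(z)=x]/\pi_x\qquad(z\in G).$$

Recall the Gowers norm,
$$\|F\|_{U^m}^{2^m}=\mathbb E_{z,h_1,\dots,h_m}\prod_{S\subseteq[m]}F\Big(z+\sum_{j\in S}h_j\Big).$$

The function $\nu_x-1$ is a combination of fewer than $n$ functions $(-1)^{\mathrm{Tr}(\lambda z_1\cdots z_m)}$ with $\lambda\neq0$, whose coefficients are at most one in absolute value. In characteristic two, the $m$-fold difference of $z_1\cdots z_m$ is $\det(h_1,\dots,h_m)$. The average of $(-1)^{\mathrm{Tr}(\lambda\det)}$ over $h_1$ vanishes unless $h_2,\dots,h_m$ are dependent over $\mathbb F$. Hence $\|\nu_x-1\|_{U^m}\le n(m/|\mathbb F|)^{2^{-m}}$, which is negligible.

Let $\mathcal A=\mathbb F_2^m$, and write $\bar\alpha$ for the first two bits of $\alpha\in\mathcal A$. A random *constraint* $v=(e,L)$ consists of a uniform equation $e$ and a uniform $\mathbb F_2$-linear map $L:\mathcal A\to G$ subject to

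$$\mathrm{col}(L\alpha)=x_{e,\bar\alpha}\qquad\text{for all }\alpha\ne0.$$

Write $z_\alpha=L\alpha$, $b_\alpha=b_{e,\bar\alpha}$ and $\nu_\alpha=\nu_{x_{e,\bar\alpha}}$.

For an unconditioned uniform $L$ and functions $|F_\alpha|\le n$,

$$\Big|\mathbb E_L\prod_{\alpha\ne0}F_\alpha(L\alpha)\Big|\le n^{2^m}\min_\alpha\|F_\alpha\|_{U^m}.$$

To see this, choose a basis in which the minimizing $\alpha$ is the all-ones vector. Every other factor ignores the image of some basis vector, so $m$ applications of Cauchy–Schwarz remove them all.

Given $e$, the density of $L$ is proportional to $\prod_{\alpha\neq0}\nu_\alpha(L\alpha)$. We may replace its factors by $1$, one at a time, at negligible cost. In particular, admissible maps $L$ exist. For $S\subseteq\mathcal A\setminus\{0\}$ and $|g_\alpha|\le1$, we obtain

$$
\mathbb E\Big[\prod_{\alpha\in S}g_\alpha(z_\alpha)\,\Big|\,e\Big]=\mathbb E_{L\ \rm uniform}\prod_{\alpha\in S}(g_\alpha\nu_\alpha)(L\alpha)+\text{negligible}.\tag{6}
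$$

We apply (6) to one, two and four points.

**One point.** For uniform $\alpha$, the law of $z_\alpha$ is negligibly far in total variation from an atom of mass $2^{-m}$ at $0$ plus the density $1-2^{-m}\nu_*$. Since $\nu_*\le4$, the set

$$G_0=\{z\ne0:\ |G|\Pr[z_\alpha=z]=1\pm5\cdot2^{-m}\}$$

contains all but a negligible fraction of $G$.

**Two points.** For $g$ supported on $G_0$, put $\|g\|_G^2=\mathbb E_{z\in G}\,g(z)^2$ and $Tg(v)=\mathbb E_\alpha g(z_\alpha)$. We claim

$$
(\mathbb E\,Tg)^2+\tfrac43\operatorname{Var}(Tg)\le(1+O(2^{-m/2}))\|g\|_G^2.\tag{7}
$$

Let $\bar g(x)=\mathbb E_G[\nu_xg]$ and $\bar Tg(e)=\mathbb E_c\,\bar g(x_{e,c})$. The blank term is constant, so Cauchy–Schwarz gives $\operatorname{Var}(\bar Tg)\le\frac34\operatorname{Var}_\pi\bar g$. It also gives $\mathbb E_\pi\bar g^2\le(1+\text{negligible})\|g\|_G^2$. Thus (7) holds for $\bar T$.

Next, $Tg-\bar Tg=\mathbb E_\alpha Y_\alpha$, where $Y_\alpha=g(z_\alpha)-\bar g(x_{e,\bar\alpha})$. Both $Y_0^2$ and $\mathbb E_{v,\alpha}Y_\alpha^2$ are $O(\|g\|_G^2)$.

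For distinct nonzero $\alpha,\alpha'$, consider the density of $(z_\alpha,z_{\alpha'})$ given $e$, minus $\nu_\alpha\otimes\nu_{\alpha'}$. This kernel has negligible $L^\infty\to L^1$ norm by (6), and it is bounded by $O(n^{2^m})$. By Riesz–Thorin interpolation its $L^2\to L^2$ norm is negligible. Therefore $\mathbb E\,Y_\alpha Y_{\alpha'}$ is a negligible multiple of $\|g\|_G^2$.

It follows that $\mathbb E(Tg-\bar Tg)^2=O(2^{-m})\|g\|_G^2$. The left side of (7) is a squared Hilbert norm of $Tg$, so the triangle inequality proves (7).

**Four points.** Call a quadruple $\alpha^0+\alpha^1+\alpha^2+\alpha^3=0$ *mixed* if its entries are nonzero and the $\bar\alpha^i$ are distinct. A uniform zero-sum quadruple is mixed with probability $\frac38(1-2^{2-m})\ge\frac13$. We claim that, in the unsatisfiable case, every mixed quadruple satisfies

$$
\Big|\mathbb E_v\prod_ib_{\alpha^i}\,g_i(z_{\alpha^i})\Big|=O(\zeta^{1/5})\qquad\text{whenever all }|g_i|\le1.\tag{8}
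$$

Say $\bar\alpha^0=0$, and put $F_i=g_i\nu_{\alpha^i}$. Any three of the $\alpha^i$ are linearly independent. By (6), the expectation is negligibly far from $\mathbb E_e\,b_e\sum_\chi\prod_i\hat F_i(\chi)$, where $\chi$ runs over the characters of $G$.

The function $F_0=g_0\nu_*$ does not depend on $e$, and $\sum_\chi\hat F_0(\chi)^2\le5$. So at most $5/\tau^2$ characters have $|\hat F_0(\chi)|\ge\tau$. Each contributes $O(\zeta)$, by (5) applied to the bounded functions $x\mapsto\widehat{g_i\nu_x}(\chi)$.

For the other characters, use $\sum_\chi\hat F_i(\chi)^4=\|F_i\|_{U^2}^4\le\|\nu_{\alpha^i}\|_{U^2}^4\le2$. By Hölder's inequality they contribute $O(\tau^{1/2})$ in total. Taking $\tau=\zeta^{2/5}$ proves (8).

### B.3 The matrices

From now on, $v=(v_1,\dots,v_k)$ consists of $k$ independent constraints. For $\alpha\in\mathcal A^k$, let $z_\alpha\in G^k$ be the tuple of their points, and let $b_\alpha$ be the product of their signs. Put $D=2^{mk}$ and $d=|G_0|^k$. View $\theta\in\mathbb R^d$ as a function on $G_0^k$, extended by zero, and define

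$$y_\alpha=b_\alpha\theta(z_\alpha),\qquad[M_v\theta]_a=\hat y(a)=\mathbb E_\alpha(-1)^{a\cdot\alpha}y_\alpha .$$

Parseval's identity gives $\|M_v\theta\|^2=\mathbb E_\alpha\theta(z_\alpha)^2\le\|\theta\|^2$. Every $z\in G_0^k$ has $\Pr[z_\alpha=z]=(1\pm O(k2^{-m}))/d$. This proves Property 1.

All these objects can be enumerated in polynomial time. By repeating entries, we can make $v$ uniform on a list while changing each probability by a factor $1+o(1)$. All three properties concern expectations of nonnegative quantities, so this rounding is harmless.

### B.4 The satisfiable case

Let $\phi$ violate at most a $\zeta$ fraction of the equations. Take independent uniform characters $\chi_1,\dots,\chi_k$ of $G$, and set

$$s(z^1,\dots,z^k)=\prod_j\phi(\mathrm{col}(z^j))\,\chi_j(z^j).$$

By orthogonality of characters, $s$ has mean $0$ and covariance $I$ on $G_0^k$.

Put $Y=\mathbb E_\alpha s(z_\alpha)\theta(z_\alpha)$. If $\phi$ satisfies all $k$ equations of $v$, then $b_\alpha s(z_\alpha)$ agrees with a character of $\mathcal A^k$ wherever $z_\alpha\in G_0^k$. In that case $\max_a\hat y(a)\ge Y$.

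For any $v$, we have $\sum_a\hat y(a)=y_0=0$. Hence, for $\alpha\ne0$, each of $\pm y_\alpha$ is twice a sum of $D/2$ coefficients $\hat y(a)$. It follows that $\max_a\hat y(a)\ge\max_\alpha|y_\alpha|/D\ge Y/D$.

Now let $\theta=\omega+As$, so that $\mathbb E_s[s(z)\theta(z)]=A_{zz}$. Let $u_z$ be the probability that $v$ contains a violated equation, given $z_\alpha=z$. Its average over $G_0^k$ is at most $2k\zeta$. Using $1-u+u/D\ge D^{-u}$, and then the AM–GM inequality,

$$
\mathbb E\max_a\hat y(a)\ge\frac{1-O(k2^{-m})}d\sum_zA_{zz}D^{-u_z}\ge(1-O(k2^{-m}))\,D^{-2k\zeta}\Big(\prod_zA_{zz}\Big)^{1/d}.
$$

Hadamard's inequality $\prod_zA_{zz}\ge\det A$ gives Property 2.

### B.5 The unsatisfiable case

Normalize $\|\theta\|^2=d$, and put $W(v)=\mathbb E_\alpha|y_\alpha|=T^{\otimes k}|\theta|(v)$. Let $W_S$, for $S\subseteq[k]$, be the orthogonal (Efron–Stein) components of $W$.

Inequality (7) bounds the operator $g\mapsto\mathbb E\,Tg+\sqrt{4/3}\,(Tg-\mathbb E\,Tg)$. Taking its $k$-th tensor power gives $\sum_S(4/3)^{|S|}\,\mathbb E\,W_S^2\le2$ for large $m$. If $W^{(j)}$ denotes the average of $W$ over $v_j$, then

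$$
\mathbb E\,W^2\le2,\qquad\sum_j\mathbb E(W-W^{(j)})^2=\sum_S|S|\,\mathbb E\,W_S^2\le6.\tag{9}
$$

Write $[y]_t$ for $y$ clipped to $[-t,t]$, and let $y'_\alpha=[y_\alpha]_{RW}$. Constraints with $W=0$ contribute nothing. For the others, $\mathbb E_\alpha|y_\alpha-y'_\alpha|$ is at most both $W$ and $\mathbb E_\alpha y_\alpha^2/(4RW)$. Multiplying the two bounds gives

$$
\mathbb E\|\hat y-\hat y'\|_\infty^2=O(1/R).\tag{10}
$$

For a zero-sum quadruple in $\mathcal A^k$, define $\Psi(t)=t^{-2}\prod_i[y_{\alpha^i}]_{Rt}$, with $\Psi(0)=0$. Averaging over a uniform such quadruple,

$$\|\hat y'\|_\infty^4/W^2\le\sum_a\hat y'(a)^4/W^2=\mathbb E_{\alpha^0,\dots,\alpha^3}\Psi(W).$$

We have $|\Psi(t)|\le R^4t^2$. Also, $\Psi$ is continuous and piecewise a monomial of degree between $-2$ and $2$. Hence $|\Psi'(t)|\le2R^4t$, and so $|\Psi(t)-\Psi(t')|\le R^4|t^2-t'^2|$.

Suppose the quadruple is mixed in coordinate $j$. Fixing the constraints other than $v_j$ fixes $W^{(j)}$. Since clipping is odd, (8) then applies to $\Psi(W^{(j)})$. Together with the Lipschitz bound, Cauchy–Schwarz and (9), this gives

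$$|\mathbb E_v\Psi(W)|\le O(R^4)\Big(\zeta^{1/5}+\sqrt{\mathbb E(W-W^{(j)})^2}\Big).$$

A random quadruple has no mixed coordinate with probability at most $(2/3)^k$, and then $|\mathbb E_v\Psi(W)|\le2R^4$. Otherwise choose $j$ uniformly among its mixed coordinates. By symmetry $j$ is uniform on $[k]$, so (9) yields

$$\mathbb E\big[\|\hat y'\|_\infty^4/W^2\big]=O\big(R^4(\zeta^{1/5}+k^{-1/2})\big).$$

By Cauchy–Schwarz, (9) and (10),

$$\mathbb E\|M_v\theta\|_\infty^2=O\big(R^{-1}+R^2(\zeta^{1/5}+k^{-1/2})^{1/2}\big).$$

Our order of constants makes this smaller than $\delta$, which proves Property 3. ∎

## C Proof of Theorem 2

**The fixed problem.** By hypothesis, we can choose a quadratic $Q\ge\sum_i\ell_i$ and a Gaussian $q=\mathcal N(\omega_0,r_0^2V_0)$, with $\omega_0$ rational and $\operatorname{tr}V_0=P_0$, such that

$$-\mathbb E_qQ-\mathrm{KL}(q\|p)>\mathcal L_{\rm ex}+\gamma P_0 .$$

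Along the family $\mathcal N(\omega_0,r^2V_0)$, the KL term is $P_0(\mathrm{kl}(r)+c_0)$ and the expectation of $Q$ is $P_0(\beta_0+\beta r^2)$, for constants $c_0$, $\beta_0$ and $\beta\ge0$. With $c_1=c_0+\mathcal L_{\rm ex}/P_0$, this says

$$
-\beta_0-\beta r_0^2-\mathrm{kl}(r_0)>c_1+\gamma.\tag{11}
$$

Fix a small $\eta>0$. For centered, finitely supported random vectors $\xi_i$ with covariance $V_0$, put

$$\Phi(r)=\frac1{P_0}\sum_i\mathbb E\,\ell_i(\omega_0+r\xi_i).$$

By (1), for each $r>0$ the supremum of $\Phi(r)+\mathrm{kl}(r)$ over these laws is at least $-c_1$. This expression is convex in $r$ and affine in the laws. Outside a compact interval of $r$, it exceeds $-c_1$ for all laws. The minimax theorem therefore provides one choice of laws with

$$
\Phi(r)+\mathrm{kl}(r)\ge-c_1-\eta\qquad\text{for all }r>0.\tag{12}
$$

Starting from $\eta/2$, we may round, recenter and slightly shrink these laws. We can thus assume that they have rational atoms and probabilities, mean zero and covariance $\preceq V_0$, and that (12) still holds.

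**The gadget.** With independent copies $\xi_{i,a}$ of $\xi_i$, define

$$F(y)=\frac1{P_0}\sum_i\mathbb E\,\ell_i\Big(\omega_0+\sum_ay_a\xi_{i,a}\Big),\qquad y\in\mathbb R^D.$$

There is a constant $C$, independent of $D$, such that

$$
\Phi(\max_ay_a)\le F(y)\le\beta_0+\eta+(\beta+\eta)\|y\|^2+C\|y\|_\infty^2.\tag{13}
$$

The left inequality is Jensen's. For the right one, note that regular losses satisfy
$$|\ell_i(x)-\ell_i(x')|\le O(1+\|x\|+\|x'\|)\,\|x-x'\|.$$
As $\|y\|_\infty/\|y\|\to0$, the vector $\sum_ay_a\xi_{i,a}/\|y\|$ converges to $\mathcal N(0,\operatorname{Cov}\xi_i)$ by Lindeberg's theorem. The second moments agree, so it also converges in the 2-Wasserstein distance.

Hence there is $\tau>0$ such that, whenever $\|y\|_\infty\le\tau\|y\|$, replacing the sums by Gaussians changes $F$ by at most $\eta(1+\|y\|^2)$. Raising each covariance to $\|y\|^2V_0$ can only increase the expected losses, by convexity. All the losses now see the same Gaussian, and $\sum_i\ell_i\le Q$ gives (13).

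If instead $\|y\|\le\|y\|_\infty/\tau$, then $F(y)\le F(0)+O(\|y\|+\|y\|^2)\le\beta_0+\eta+C\|y\|_\infty^2$.

**The reduction.** Apply Theorem 1 with sufficiently small $\delta$, and output

$$\tilde\ell(\theta)=d\,\mathbb E_vF(M_v\theta),\qquad P=d.$$

This loss has the required form and polynomial size.

If the formula is unsatisfiable, (13) and Properties 1 and 3 give the isotropic majorant $d(\beta_0+\eta)+(\beta+2\eta)\|\theta\|^2$. Evaluating at $\mathcal N(0,r_0^2I)$,

$$\mathcal L_{\rm iso}/d\ge-\beta_0-\beta r_0^2-\mathrm{kl}(r_0)-\eta(1+2r_0^2).$$

If it is satisfiable, take any $(\omega,V)$ and put $r=(\det V)^{1/(2d)}$. Insert $\theta=\omega+V^{1/2}s$ in (1). The function $\Phi$ is convex and minimized at $0$, so (13), Jensen's inequality and Property 2 give $U_{\tilde\ell}(\omega,V)\ge d\,\Phi((1-\delta)r)$. Also $\mathrm{kl}(r)\ge\mathrm{kl}((1-\delta)r)+\log(1-\delta)$. By (4) and (12),

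$$\mathcal L_{\rm opt}/d\le c_1+\eta-\log(1-\delta).$$

By (11), the two bounds differ by more than $\gamma$ when $\eta$ and $\delta$ are small. ∎

## D Proof of Theorem 3

Fix a small $\eta>0$. Constants in $O(\cdot)$ depend only on $B$. By padding, $d$ is large relative to everything that depends on $\eta$. Put

$$\varphi(z)=\log\frac{1+e^{B+z}}{1+e^B}-\frac{e^B}{1+e^B}\,z,\qquad h=\varphi''(0)=\frac1{4\cosh^2(B/2)}.$$

The function $\varphi$ is convex, nonnegative and 1-Lipschitz, with $|\varphi'''|\le\varphi''\le\frac14$. Direct calculation gives

$$
\varphi(-2B)=B\tanh(B/2)=\tfrac12\kappa h\,(2B)^2.\tag{14}
$$

Thus a small perturbation sees curvature $h$, while a jump to $-2B$ sees curvature $\kappa h$.

### D.1 The data

We mix features of many sparsity levels, so that a Gaussian perturbation can exploit (14) on at most one level. Bhattiprolu (2026) uses tests at many sparsity levels for a different problem.

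For standard normal $g$, let $\psi(r)=2\,\mathbb E\varphi(rg)/r^2$. Then $\psi\le\frac14$, $\psi(0+)=h$ and $\psi(\infty)=0$. So $\psi\le(1+\eta)h$ outside some interval $[r_1,r_2]\subset(0,\infty)$.

Choose $J\ge1/(\eta h)$ rationals $p_j\in(0,\eta^2]$ such that the numbers $\sigma_j=\sqrt{p_j(1-p_j)}$ satisfy $\sigma_j/\sigma_{j+1}>r_2/r_1$. Then

$$\frac1J\sum_j\psi(\sigma_jr)\le(1+2\eta)h\qquad\text{for every }r>0.$$

Draw a level $j$ with probability $w/(J\sigma_j^2)$, where $w\le\eta^2$ is the normalizing constant. Given $j$, let $\xi\in\mathbb R^D$ have independent entries distributed as $p_j-\mathrm{Bernoulli}(p_j)$. Then $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=wI$.

Replacing the entries by Gaussians one at a time changes $\mathbb E\varphi(\xi^\top y)$ by at most $\sum_a|y_a|^3\le\|y\|_\infty\|y\|^2$, by Taylor's theorem. We use this when $\|y\|\le2/(hw)$, and the bound $\mathbb E\varphi(\xi^\top y)\le\|y\|$ otherwise. For all $D$ and all $y$,

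$$
\mathbb E\varphi(\xi^\top y)\le\tfrac12(1+2\eta)hw\|y\|^2+\frac2{hw}\|y\|_\infty\|y\|.\tag{15}
$$

Apply Theorem 1 with $\sqrt\delta\le\eta(hw)^2$. The feature vectors are $(1,x)$, where $x=d\,M_v^\top\xi$, listed with multiplicities proportional to their probabilities. Each appears with labels $1$ and $0$ in the ratio $e^B:1$. Replicate the data until the number of examples satisfies $d^7\le N\le\mathrm{poly}(d)$.

We have $P=d+1$. Writing $\theta=(B+t,u)$ and $\ell_*=\min\ell$,

$$\ell(\theta)=\ell_*+N\,\mathbb E_x\varphi(t+x^\top u).$$

Here $\mathbb Ex=0$, $\|x\|\le d\sqrt D$, and the eigenvalues of $\mathbb Exx^\top$ are $(1\pm\eta)wd$. Put

$$K=Nhwd,\qquad\Lambda=-\ell_*-\tfrac d2\log K.$$

### D.2 Bayes is easy

Since $\mathbb Ex=0$, the MAP estimate has $u=0$ and $N\varphi'(t)+B+t=0$. Hence $t\in(-B,0)$ and $t=O(1/N)$, so all its logits lie in $(0,B)$. It follows that

$$\mathcal L_{\rm Lap}=\Lambda+O(\eta d),\qquad\lambda_{\max}(H)=(1+O(\eta))K.$$

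Let $H_*=Nh\operatorname{diag}(1,\mathbb Exx^\top)$, and take $q=\mathcal N((B,0),H_*^{-1})$. We have $\varphi(z)\le hz^2/2+|z|^3$. The cubic terms contribute $O(D^{3/2}d^3N^{-1/2})=o(1)$ to $\mathbb E_q\ell$. Therefore

$$\mathcal L_{\rm Bayes}\ge-\ell_*-\tfrac12\log\det H_*-O(1)\ge\Lambda-O(\eta d).$$

For the reverse bound, let $\Delta=(t,u)$. On the ball $\|\Delta\|\le\eta/(2d\sqrt D)$, each logit moves by at most $\eta$, so $\ell-\ell_*\ge\frac12e^{-\eta}\Delta^\top H_*\Delta$. This ball contributes at most $e^{-\ell_*+\eta P/2}(\det H_*)^{-1/2}$ to $\mathcal Z$.

Outside the ball, convexity gives $\ell-\ell_*\ge c_\eta N/d^2$ for some $c_\eta>0$. This is much larger than $d\log K$. Hence $\log\mathcal Z\le\Lambda+O(\eta d)$, and $\mathcal L_{\rm Bayes}$, $\log\mathcal Z$ and $\mathcal L_{\rm Lap}$ agree to within $O(\eta d)$.

### D.3 The unsatisfiable case

By (15), Cauchy–Schwarz, and Properties 1 and 3,
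$$N\,\mathbb E\varphi(x^\top u)\le\tfrac12(1+O(\eta))K\|u\|^2\qquad\text{for all }u.$$
Convexity gives $\varphi(t+z)\le(1-\eta)\varphi(z/(1-\eta))+t^2/(8\eta)$. Since $K\ge N/\eta$ for large $d$,

$$\ell(\theta)\le\ell_*+\tfrac12(1+O(\eta))K\|\Delta\|^2\qquad\text{for all }\theta.$$

Integrating this majorant gives $\mathcal L_{\rm iso}\ge\Lambda-O(\eta d)$. It also gives $S_\rho\le\frac12(1+O(\eta))K\rho^2$ for every $\rho$.

### D.4 The satisfiable case

We claim that any random $(t,u)$, independent of $(v,\xi)$, obeys

$$
\mathbb E\max_a[M_vu]_a\ge(1-\eta)\frac{2B}d\quad\Longrightarrow\quad\mathbb E\,\ell-\ell_*\ge(1-O(\eta))\,Nw\,\varphi(-2B).\tag{16}
$$

Jensen's inequality gives $\mathbb E\,\ell-\ell_*\ge N\varphi(\mathbb Et)$. Since $w\le\eta^2$, this proves the claim unless $|\mathbb Et|=O(\eta)$.

In that case, let $a$ be the maximizing index. For each $j$, consider the event that the level is $j$ and $\xi_a=p_j-1$. These $J$ events are disjoint. Each is independent of $(t,u,v)$ and has probability at least $w/J$. On each of them, the conditional mean of $t+x^\top u$ is

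$$\mathbb Et-(1-p_j)\,d\,\mathbb E\max_a[M_vu]_a\le-2B+O(\eta).$$

Apply Jensen's inequality on each event, and use $\varphi\ge0$ elsewhere. Since $\varphi$ is Lipschitz and decreases on the negative axis, (16) follows.

**Sharpness.** Take a rational $\rho$ between $2B/\sqrt d$ and $(1+\eta)2B/\sqrt d$. Perturb any center by $(0,\rho s/\sqrt d)$, which has norm $\rho$. Property 2, (16) and (14) give

$$S_\rho\ge\tfrac12(1-O(\eta))\kappa K\rho^2 .$$

**The relaxation.** Take any $(\omega,V)$. Let $V_u$ be the block of $V$ for $u$, and put

$$r=(\det V_u)^{1/(2d)},\qquad\beta=\min\{1,(dr/(2B))^2\}.$$

With probability $1-\beta$, let $\theta=\omega$. Otherwise let $\theta$ have mean $\omega$ and covariance $V/\beta$, with $u=\omega_u+(V_u/\beta)^{1/2}s$. The intercept is then an affine function of $u$ plus independent noise, chosen to match these moments.

The mixture has mean $\omega$ and covariance $V$. Its second component meets the hypothesis of (16), by Property 2. By (1) and (14),

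$$U_\ell(\omega,V)\ge\ell_*+(1-O(\eta))\,\tfrac d2\,\kappa K\min\{r^2,(2B/d)^2\}.$$

If $r>2B/d$, the objective in (2) is at most $-\ell_*-c_\eta N$, far below $\Lambda-\frac d2\log\kappa$. Otherwise, applying (4) to the marginal of $u$ bounds the KL term below by $\frac d2(-1-\log r^2)$. Since $cr^2-1-\log r^2\ge\log c$ for every $c>0$,

$$\mathcal L_{\rm opt}\le\Lambda-\tfrac d2\log\kappa+O(\eta d).$$

Choosing $\eta$ small in terms of $B$ and $\varepsilon$ completes the proof. ∎

## E Proof of Corollary 4

Put $\|\theta\|_*=\sum_i|x_i^\top\theta|$. By polarity, the task is to maximize $(\det A)^{1/d}$ over those $A\succ0$ with $\|Ay\|_*\le\|y\|$ for all $y$. Call such $A$ feasible.

**Hardness.** Take $\|\theta\|_*=\mathbb E|\xi^\top M_v\theta|$, with $\xi$ uniform on $\{\pm1\}^D$. In the satisfiable case, every feasible $A$ obeys

$$\sqrt d\ge\mathbb E\|As\|_*\ge\mathbb E\max_a[M_vAs]_a\ge(1-\delta)(\det A)^{1/d}.$$

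In the unsatisfiable case, use the Berry–Esseen bound $\mathbb E|\xi^\top y|\le\sqrt{2/\pi}\,\|y\|+O(\|y\|_\infty)$, whose constant is absolute (see Briët et al., 2017). By Properties 1 and 3, the matrix $A=(\sqrt{\pi/2}-O(\sqrt\delta))\sqrt d\,I$ is feasible. Taking $\delta$ small proves the corollary.

**The matching bound.** Lewis's ellipsoid maximizes $\det A$ subject to the convex constraint $\sum_i\|Ax_i\|\le\sqrt d$. Its optimality condition is

$$\sum_i\frac{(Ax_i)(Ax_i)^\top}{\|Ax_i\|}=\frac I{\sqrt d},$$

so it is feasible by Cauchy–Schwarz. Conversely, for any feasible $A'$ and a standard Gaussian vector $g$,

$$\sqrt{2/\pi}\,\sum_i\|A'x_i\|=\mathbb E\|A'g\|_*\le\sqrt d .$$

Thus $\sqrt{2/\pi}\,A'$ meets Lewis's constraint, and his ellipsoid is within a factor $\sqrt{\pi/2}$ of optimal. ∎
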